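# The Smoothness Threshold for Linear-Span Proximal Point Algorithms with Relative Errors in Uniformly Convex Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Hilbert space, a projection onto a half-space allows proximal point algorithms to converge under a fixed relative error. Liu and Zhang proposed to extend their hybrid Halpern type algorithm, which contains this projection, to m-accretive operators in uniformly convex spaces with a uniformly Gâteaux differentiable norm. We show that the tolerance of relative errors does not extend to that class. There is a uniformly convex and uniformly smooth space in which, at every relative error level, all linear-span methods with proximal parameters in a compact interval fail, even when the errors are known. We also find the exact threshold among moduli ω with ω(τ) ≤ Cω(τ²). Such methods tolerate some fixed relative error in every uniformly convex space with modulus of smoothness O(τω(τ)) if and only if ω(τ) = O(log⁻ᵃ(1/τ)) for every a < 1. In that case a nested hybrid Halpern type algorithm converges strongly.

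**Keywords:** Hybrid Halpern Type Proximal Point Algorithm, m-Accretive Operator, Relative Error, Modulus of Smoothness, Lower Bound

## 1. Introduction

Let $X$ be a real Banach space, let $M:X\to2^X$ be an m-accretive operator whose zero set $S$ is nonempty, and write $J_\lambda=(I+\lambda M)^{-1}$. We study the inclusion

$$0\in M(x)\tag{1}$$

when the resolvent is available only with an error:

$$y^k=J_{\lambda_k}(x^k+e^k).\tag{2}$$

In Hilbert space, Rockafellar [2] proved the weak convergence of $x^{k+1}=y^k$ for summable errors. Liu and Zhang [1] combined the anchored scheme of Yao and Noor [3] with the projection step of Zhang [4]:

$$\begin{cases}C_k=\{z:\langle x^k-y^k+e^k,z-y^k\rangle\le0\},\\ t^k=P_{C_k}(x^k-\rho_k(x^k-y^k)),\\ x^{k+1}=\alpha_ku+\gamma_kx^k+\beta_kt^k.\end{cases}\tag{3}$$

They obtained strong convergence for $\rho_k\in[0,1]$ and summable errors. They also proposed an extension to m-accretive operators in uniformly convex spaces with a uniformly Gâteaux differentiable norm.

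Since $\|t^k-y^k\|\le(1-\rho_k)\|e^k\|$, under their hypothesis the projection is only a summable perturbation. Its real benefit concerns larger errors. Solodov and Svaiter [5, 6] showed that a projection or extragradient correction gives weak convergence under

$$\|e^k\|\le\sigma\|x^k-y^k\|\tag{4}$$

with a fixed $\sigma<1$. Strongly convergent variants are given in [7] and, more recently, in [8]. Hybrid methods have also been developed for monotone operators from $X$ to $X^*$ [9, 10].

For accretive operators, Zhang and Song [11] and Aoyama and Toyoda [12] proved the strong convergence of Halpern type algorithms in the class of spaces named in [1], but their results do not cover (4). In an arbitrary normed space, Lee [13] recently obtained the residual bound $O(D/k+\varepsilon\log k)$ for errors of norm at most $\varepsilon$, where $D$ bounds the initial distance to a solution. This leaves a residual of order $\varepsilon\log(D/\varepsilon)$.

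We ask in which Banach spaces a correction step can handle (4). Following the linear-span model of complexity theory [14], call an algorithm a *span method* if its parameters $\lambda_k$ lie in a fixed interval $[\underline\lambda,\overline\lambda]\subset(0,\infty)$ and

$$x^{k+1}\in\operatorname{span}\{u,x^0,y^0,e^0,\dots,y^k,e^k\}.\tag{5}$$

The coefficients are arbitrary and may even depend on $M$. This class contains (3), the methods of [5]–[7], and their inertial and restarted versions. In a Banach space it allows every correction along $x^k-y^k+e^k$, including the metric projection onto the half-space whose normal is the norming functional of that vector.

Let $\rho_X$ be the modulus of smoothness of $X$. Our results are as follows.

- For every $a\in(0,1)$ there is a uniformly convex space with $\rho_X(\tau)=O(\tau\log^{-a}(1/\tau))$ in which no span method tolerates any $\sigma>0$. The residual stays bounded away from zero, and no weak cluster point solves (1) (Theorem 4.1).
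- If $X$ has martingale type $p>1$ and $\int_0^1(\rho_X(\tau)/\tau)^p\,d\tau/\tau<\infty$, an explicit span method converges strongly for some $\sigma>0$ (Theorem 3.1). Together, these results give an exact criterion for logarithmic moduli (Corollary 4.1).
- If the vectors $e^k$ are removed from (5), all span methods fail even in a space that satisfies Clarkson's inequality (Theorem 4.2). The information used to form $C_k$ is therefore indispensable there.

## 2. Preliminaries

A *norming functional* of $x\ne0$ is an $f\in X^*$ with $\|f\|=1$ and $f(x)=\|x\|$. It is unique when $X$ is smooth. In that case $M$ is accretive if $f(v-v')\ge0$ whenever $v\in M(y)$, $v'\in M(y')$, $y\neq y'$ and $f$ norms $y-y'$. It is m-accretive if, in addition, $I+\lambda M$ is onto for all $\lambda>0$. We use two standard properties:

(i) $J_\lambda$ is nonexpansive;

(ii) $J_{2\lambda}x=J_\lambda(\tfrac12x+\tfrac12J_{2\lambda}x)$.

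Put

$$\rho_X(\tau)=\sup\{\tfrac12(\|x+h\|+\|x-h\|)-1:\|x\|=1,\ \|h\|\le\tau\},\qquad\omega_X(\tau)=\rho_X(\tau)/\tau.$$

The function $\omega_X$ is nondecreasing and at most $1$. The space $X$ is uniformly smooth if $\omega_X(0+)=0$, and its norm is then uniformly Gâteaux differentiable.

A *logarithmic modulus* is a nondecreasing function $\omega:(0,1]\to(0,1]$ with $\omega(0+)=0$ and $\omega(\tau)\le C\omega(\tau^2)$ for some constant $C$. An example is $\log^{-a}(e/\tau)$ with $a>0$.

The space $X$ has *martingale type* $p\in(1,2]$ if there is $\kappa\ge1$ such that every $X$-valued martingale $f_0,\dots,f_n$ on a finite probability space, with $f_0$ constant, satisfies

$$(\mathbb E\|f_n\|^p)^{1/p}\le\kappa\|f_0\|+\kappa\Big(\sum_{s=1}^n\mathbb E\|f_s-f_{s-1}\|^p\Big)^{1/p}.\tag{6}$$

**Lemma 2.1.** ([15]) If $X$ is uniformly smooth and $M$ is m-accretive with $S\neq\emptyset$, then for each $u\in X$ the points $J_\lambda u$ converge strongly, as $\lambda\to\infty$, to a point $R_S(u)\in S$.

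**Lemma 2.2.** ([16]) A space with an equivalent norm whose modulus of smoothness is $O(\tau^p)$ has martingale type $p$. Every uniformly smooth space has martingale type $p$ for some $p>1$.

**Lemma 2.3.** ([17]) The closed unit ball of an infinite-dimensional normed space has a Lipschitz retraction onto the unit sphere.

**Lemma 2.4.** ([18, Theorems 4.1.2 and 5.1.2]) Let $0<\vartheta<1$. A linear map between two complex Banach couples, with endpoint norms $A_0$ and $A_1$, has norm at most $A_0^{1-\vartheta}A_1^\vartheta$ between their complex interpolation spaces. Moreover, for finite or countable index sets,

$$[\ell_{p_0}(Y_0),\ell_2(Y_1)]_\vartheta=\ell_p([Y_0,Y_1]_\vartheta),\qquad\frac1p=\frac{1-\vartheta}{p_0}+\frac\vartheta2,$$

with equal norms. Here $1\le p_0\le\infty$, and $\ell_\infty$ is read as $c_0$.

## 3. Algorithm and Convergence

This section proves the positive half of the criterion. Only the resolvent $J_1$ is evaluated.

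**Algorithm 3.1.** Let $u\in X$. For $n=1,2,\dots$, put $m=2^n$ and define procedures $\mathcal A_0,\dots,\mathcal A_n$ as follows.

*Step 1.* The procedure $\mathcal A_0(x)$ obtains $y=J_1(x+e)$ with $\|e\|\le\sigma\|x-y\|$, and returns $v=x+e-y\in M(y)$.

*Step 2.* The procedure $\mathcal A_{s+1}(x)$ sets $t_0=x$, computes

$$x_i=\tfrac12x+\tfrac12t_{i-1},\qquad v_i=\mathcal A_s(x_i),\qquad t_i=x_i-2^sv_i\qquad(i=1,\dots,m),$$

and returns $v=\frac1m\sum_{i=1}^mv_i$.

*Step 3.* Set $u^n=u-2^n\mathcal A_n(u)$.

**Remark 3.1.** Algorithm 3.1 is a span method. Each loop is a Halpern type iteration with anchor $x$, and $t_i$ is the extragradient correction of [6]. Anchors at geometric scales also occur in recursive regularization [19]. The averaging in Step 2 makes the returned vectors a martingale. The number of evaluations has not been optimized.

In the next two lemmas, $X$ is smooth, $1<p\le2$ and $0<\sigma\le1/2$. For $d>0$ and $\tau\in(0,1]$, write

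$$[x]=\max\{\|x\|,d\},\qquad g(E)=2\omega_X(\tau)E+4(\tau d)^{1-p}E^p.$$

The function $[\cdot]$ is convex and $1$-Lipschitz.

**Lemma 3.1.** If $y=J_1(x+e)$ and $t=y-e$, then $[t-J_1x']\le[x-x']+g(\|e\|)$ for all $x'\in X$.

*Proof.* Put $y'=J_1x'$, $E=\|e\|$ and $D=\|y-y'\|$. By (i),

$$\|t-y'\|\le\|x-x'\|+2E,\tag{7}$$

so we may assume $E>0$.

Suppose $D\ge E/\tau$, and let $f$ norm $y-y'$. Accretivity gives $\|x-x'\|\ge f(x-x')\ge D-f(e)$. By the definition of $\rho_X$,

$$\|t-y'\|\le2D+2D\rho_X(E/D)-\|y-y'+e\|\le D-f(e)+2\omega_X(\tau)E.$$

This proves the assertion in this case.

Suppose $D<E/\tau$, so that $\|t-y'\|\le2E/\tau$. If $2E/\tau\le d$, the assertion is immediate. Otherwise $2E\le2E(2E/(\tau d))^{p-1}\le g(E)$, and (7) applies. $\diamond$

A *call of level $s$* is an execution of $\mathcal A_s$. For such a call, let $x$ be its input, $v$ its output, and $t=x-2^sv$. Let $Q^p$ be the average of $\|v'\|^p$ over the outputs $v'$ of the $m^s$ calls of level $0$ that it contains. Then $\|v\|\le Q$. For a call of positive level, $Q^p=\frac1m\sum_iQ_i^p$, where $Q_i$ belongs to its $i$-th subcall. Put

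$$\epsilon=2m^{1/p-1},\qquad\eta_s=4\omega_X(2^{-s/4})+17\cdot2^{-s(p-1)/4},\qquad\gamma_s=\sigma\eta_s+n\epsilon.$$

The sequence $\{\gamma_s\}$ is nonincreasing in $s$.

**Lemma 3.2.**

(1) Every call of level $s\le n$ satisfies $\|t-J_{2^s}x\|\le2^s\gamma_sQ$.

(2) If $\gamma_0\le1$, every call of level $s+1\le n$ satisfies $\big(\frac1m\sum_i\|v_i-v\|^p\big)^{1/p}\le14\gamma_sQ$.

*Proof.* (1) We show by induction on $s$ that, for all $x'$, $d$ and $\tau$,

$$[t-J_{2^s}x']\le[x-x']+2^s\big(g(2\sigma Q)+s\epsilon Q\big).\tag{8}$$

At level $0$ we have $t=y-e$ and $\|e\|\le\sigma(\|v\|+\|e\|)$. Hence $\|e\|\le2\sigma Q$, and (8) follows from Lemma 3.1.

Consider a call of level $s+1$, and put $\lambda=2^s$. Step 2 gives

$$x-t_i=\tfrac12(x-t_{i-1})+\lambda v_i.\tag{9}$$

Iterating (9), and separately averaging it, we obtain

$$\|x-t_m\|\le2\lambda\max_i\|v_i\|\le2\lambda m^{1/p}Q,\qquad t=\frac1m\sum_{i=1}^mt_i+\frac{t_m-x}m.\tag{10}$$

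Let $y'=J_{2\lambda}x'$ and $A_i=[t_i-y']$. Apply (8) to the $i$-th subcall and the point $(x'+y')/2$. By (ii) and convexity,

$$A_i\le\tfrac12[x-x']+\tfrac12A_{i-1}+\lambda\big(g(2\sigma Q_i)+s\epsilon Q_i\big).$$

Average over $i$, using $\frac1m\sum Q_i\le Q$, $\frac1m\sum Q_i^p=Q^p$ and $A_0-A_m\le\|x-t_m\|$. This gives

$$\frac1m\sum_{i=1}^mA_i\le[x-x']+\frac{\|x-t_m\|}m+2\lambda\big(g(2\sigma Q)+s\epsilon Q\big).$$

By (10), $[t-y']\le\frac1m\sum A_i+\|x-t_m\|/m$ and $2\|x-t_m\|/m\le2\lambda\epsilon Q$. This proves (8) at level $s+1$.

Assertion (1) follows on taking $x'=x$, $\tau=2^{-s/4}$ and $d=2^{s/2}\sigma Q$. If $Q=0$, let $d\to0$ instead.

(2) Put $y^*=J_{2\lambda}x$, $v^*=(x-y^*)/(2\lambda)$ and $a_i=\|t_i-y^*\|$. By assertion (1) and properties (i) and (ii),

$$a_i\le\tfrac12a_{i-1}+\lambda\gamma_sQ_i,\qquad a_0\le\|x-t\|+\|t-y^*\|\le4\lambda Q.$$

Let $\bar a=(\frac1m\sum_{i=1}^ma_i^p)^{1/p}$. The corresponding mean of $a_0,\dots,a_{m-1}$ is at most $\bar a+m^{-1/p}a_0$. Minkowski's inequality therefore gives

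$$\bar a\le2\lambda\gamma_sQ+m^{-1/p}a_0.$$

By (9), $2\lambda(v_i-v^*)=(t_{i-1}-y^*)-2(t_i-y^*)$. Since $m^{-1/p}\le\epsilon/2\le\gamma_s/2$, it follows that

$$\Big(\frac1m\sum_i\|v_i-v^*\|^p\Big)^{1/p}\le\frac{3\bar a+m^{-1/p}a_0}{2\lambda}\le(3\gamma_s+8m^{-1/p})Q\le7\gamma_sQ.$$

The same bound holds for $\|v-v^*\|$, which proves (2). $\diamond$

**Theorem 3.1.** Suppose that $X$ has martingale type $p\in(1,2]$ and

$$\int_0^1\omega_X(\tau)^p\,\frac{d\tau}\tau<\infty.\tag{11}$$

Then there is $\sigma>0$, depending only on $X$, with the following property. For every m-accretive $M$ with $S\ne\emptyset$, every $u\in X$ and all errors allowed in Step 1, the sequence $\{u^n\}$ of Algorithm 3.1 converges strongly to $R_S(u)$.

*Proof.* By (11), $X$ is uniformly smooth and $\|\eta\|_p=(\sum_{s\ge0}\eta_s^p)^{1/p}$ is finite. Take $\sigma=1/(56\kappa\|\eta\|_p)$, which is less than $1/2$. Since $m=2^n$, we have $n^{1+1/p}\epsilon\to0$. Thus, for large $n$,

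$$\Big(\sum_{s<n}\gamma_s^p\Big)^{1/p}\le\sigma\|\eta\|_p+n^{1+1/p}\epsilon\le\frac1{28\kappa}.$$

In particular $\gamma_0\le1$.

Let $v$ and $Q$ belong to the call $\mathcal A_n(u)$. Starting from this call, pass $n$ times to a uniformly chosen subcall. By Step 2, the outputs along this path form a martingale with $f_0=v$ and $\mathbb E\|f_n\|^p=Q^p$. The values $Q^p$ of the calls at any one level average to that of the top call. Hence (6) and Lemma 3.2(2) give

$$Q\le\kappa\|v\|+14\kappa\Big(\sum_{s<n}\gamma_s^p\Big)^{1/p}Q\le\kappa\|v\|+\tfrac12Q.$$

So $Q\le2\kappa\|v\|$, and Lemma 3.2(1) yields

$$\|u^n-J_{2^n}u\|\le2\kappa\gamma_n\|u-u^n\|\le2\kappa\gamma_n\big(\|u-J_{2^n}u\|+\|u^n-J_{2^n}u\|\big).$$

Here $\gamma_n=\sigma\eta_n+n\epsilon\to0$. The conclusion follows from Lemma 2.1. $\diamond$

## 4. Counterexamples

We construct a subspace $V$ that contains all iterates and all errors, but no approximate zero of $M$. The operator has $n$ blocks acting on widely separated time scales, and each block has residual at least $1$ on $V$. These residuals add in $\ell_p$. The components that lead out of $V$ add in $\ell_q$ with $q>p$, so they can be absorbed into a small relative error. A further variable then keeps the error itself inside $V$.

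Let $H$ be a separable infinite-dimensional complex Hilbert space with norm $|\cdot|$. Complex scalars are used only for interpolation; otherwise all spaces and functionals are real. Define $\psi:H\to H$ as the retraction of Lemma 2.3 minus the identity on the unit ball, and as $0$ outside the ball. Then $\psi$ is $L$-Lipschitz for some $L\ge1$, and

$$|\psi(w)|\le2,\qquad|w+\psi(w)|\ge1\qquad(w\in H).\tag{12}$$

Fix $p\in(1,2]$ and $q>2$ such that $r=q/(q-1)\le p$. Put $\mu_s=2^{-s}/(1+L)$ for $s\ge1$, and $\Lambda w=(\mu_sw_s)_s$. Let

$$Y=\ell_p(H)\times\ell_q(H),$$

with elements $\xi=(w,h)$. The letters $C$ and $c$ denote positive constants that do not depend on the integer $n$ or on the number $\delta$ introduced below.

The first lemma combines two known devices: renorming along the orbits of a semigroup [20], and interpolation with a Hilbert space [21].

**Lemma 4.1.** The space $Y$ has an equivalent norm $N$ with the following properties.

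(1) Clarkson's inequality holds:

$$\Big(\frac{N(\xi+\xi')^q+N(\xi-\xi')^q}2\Big)^{1/q}\le\big(N(\xi)^r+N(\xi')^r\big)^{1/r}.\tag{13}$$

(2) Let $K_s$ be complex-linear operators on $H$ with $\|K_s\|\le L\mu_s$, and write $Kh=(K_sh_s)_s$. Let $b\in\ell_q(H)$ vanish for $s>n$, and put $\beta=N(0,b)$. If $f$ norms $\xi=(w,h)\ne0$, then

$$f(\Lambda w+Kh,\ \Lambda h+b)\ge-\beta\min\Big\{1,\Big(\frac{2\beta}{\mu_nN(\xi)}\Big)^{r-1}\Big\}.\tag{14}$$

*Proof.* Put $\vartheta=2/q$ and define $p_0$ by $1/p=(1-\vartheta)/p_0+\vartheta/2$. Since $r\le p\le2$, we have $p_0\in[1,2]$. On $Y_0=\ell_{p_0}(H)\times c_0(H)$ and $Y_1=\ell_2(H)\times\ell_2(H)$, respectively, define

$$N_0(w,h)=\sup_{t\ge0}\big\|\big(e^{-\mu_st/2}(|w_s|+L\mu_st|h_s|)\big)_s\big\|_{p_0}+\|h\|_\infty,$$

$$N_1(w,h)=(\|w\|_2^2+L^2\|h\|_2^2)^{1/2}.$$

Because $\{\mu_s\}$ is geometric, $\sup_{t\ge0}\sum_s\mu_ste^{-\mu_st/2}<\infty$. Hence $N_0$ is equivalent to $\|w\|_{p_0}+\|h\|_\infty$. By Lemma 2.4, the norm $N$ of $[Y_0,Y_1]_\vartheta$ is an equivalent norm on $Y$.

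(1) The map $(\xi,\xi')\mapsto(\xi+\xi',\xi-\xi')$ has norm $1$ from $\ell_1^2(Y_0)$ to $\ell_\infty^2(Y_0)$, and norm $\sqrt2$ on $\ell_2^2(Y_1)$. It therefore has norm at most $2^{1/q}$ from $\ell_r^2(Y)$ to $\ell_q^2(Y)$. This is (13).

(2) Let $\mathcal L(w,h)=(\frac12\Lambda w+Kh,\frac12\Lambda h)$. This operator is bounded, and

$$(e^{-t\mathcal L}(w,h))_s=e^{-\mu_st/2}(w_s-tK_sh_s,\ h_s).$$

For $t\ge0$ this map does not increase $N_0$, because for every $t'\ge0$,

$$|w_s-tK_sh_s|+L\mu_st'|h_s|\le|w_s|+L\mu_s(t+t')|h_s|.$$

It does not increase $N_1$ either, because

$$\operatorname{Re}\langle\mathcal L\xi,\xi\rangle_{Y_1}\ge\tfrac12\sum_s\mu_s(|w_s|-L|h_s|)^2\ge0.$$

By interpolation, $f(e^{-t\mathcal L}\xi)\le N(\xi)=f(\xi)$. Differentiating at $t=0$ gives $f(\mathcal L\xi)\ge0$.

Multiplying the individual coordinates $w_s,h_s$ by numbers in $[-1,1]$ does not increase $N_0$ or $N_1$, and hence does not increase $N$. If $\Delta$ is such a multiplier with entries in $[0,1]$, then $f(\xi-\Delta\xi)\le f(\xi)$, so $f(\Delta\xi)\ge0$.

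Let $h'$ agree with $h$ for $s\le n$ and vanish otherwise. The two preceding paragraphs show that the left side of (14) is at least $f(0,b)\ge-\beta$. They also show that it is at least

$$f(0,\tfrac12\mu_nh'+b)=\tfrac12\mu_n\big(N(\xi)-f(\xi_0+\xi_1)\big),$$

where $\xi_0=\xi-(0,h')$ and $\xi_1=(0,-2b/\mu_n)$. The multiplier property gives $N(\xi_0)\le N(\xi)$ and $N(\xi_0+\xi_1)=N(\xi_0-\xi_1)$. By (13),

$$N(\xi_0+\xi_1)\le\big(N(\xi)^r+N(\xi_1)^r\big)^{1/r}\le N(\xi)+N(\xi)^{1-r}N(\xi_1)^r.$$

Substituting $N(\xi_1)=2\beta/\mu_n$ completes the proof of (14). $\diamond$

Now fix a logarithmic modulus $\omega$, and put $\omega_k=\omega(2^{-k})$. Then

$$\omega_k\le C\omega_{2k},\qquad2^{-k(r-1)/2}\le C\omega_k.\tag{15}$$

The second inequality holds because the first allows at most polynomial decay of $\omega_k$. Let $c_0=1$ and $c_k=\omega_k-\omega_{k+1}$ for $k\ge1$. On $X=Y\times H$ define

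$$\|(\xi,z)\|_k=\big(2^{-kr}N(\xi)^r+|z|^r\big)^{1/r},\qquad\|x\|=\sum_{k\ge0}c_k\|x\|_k.\tag{16}$$

**Lemma 4.2.** The space $X$ is separable and uniformly convex, has martingale type $p$, and satisfies $\omega_X\le C\omega$ on $(0,1)$.

*Proof.* We have $\|x\|_0\le\|x\|\le2\|x\|_0$ and $2^{-k}\|x\|_0\le\|x\|_k\le\|x\|_0$. Thus $X$ is isomorphic to $\ell_p(H)\times\ell_q(H)\times H$. It is separable, and it has martingale type $p$ by Lemma 2.2.

By (13), $N$ is uniformly convex, and therefore so is the $\ell_r$-sum $\|\cdot\|_0$. Suppose that $\|x_i\|=\|x_i'\|=1$ and $\|x_i+x_i'\|\to2$. The triangle inequality for the other terms of (16) gives

$$\|x_i\|_0+\|x_i'\|_0-\|x_i+x_i'\|_0\to0.$$

Consequently $x_i/\|x_i\|_0-x_i'/\|x_i'\|_0\to0$. Comparing the $\|\cdot\|$-norms of these two vectors gives $\|x_i\|_0-\|x_i'\|_0\to0$. Hence $x_i-x_i'\to0$, and $X$ is uniformly convex.

Both $N$ and $|\cdot|$ satisfy (13), and hence satisfy it with $r$ in place of $q$ on the left. The latter inequality passes to each $\|\cdot\|_k$. So, for $\|x\|=1$ and $\|x'\|\le\tau$,

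$$\tfrac12(\|x+x'\|_k+\|x-x'\|_k)-\|x\|_k\le\min\{\|x'\|_k,\ \|x\|_k^{1-r}\|x'\|_k^r\}\le C\tau\min\{1,(2^k\tau)^{r-1}\}.$$

Let $2^{-m}\le\tau<2^{1-m}$ with $m\ge1$. Multiply by $c_k$ and sum, treating $k<m/2$ and $k\ge m/2$ separately. By (15),

$$\omega_X(\tau)\le C\big(2^{-m(r-1)/2}+\omega_{\lceil m/2\rceil}\big)\le C\omega_m\le C\omega(\tau).\qquad\diamond$$

**Theorem 4.1.** Let $p\in(1,2]$, and let $\omega$ be a logarithmic modulus such that

$$\limsup_{\tau\to0}\omega(\tau)\log^a(1/\tau)>0\quad\text{for some }a<1/p.\tag{17}$$

There is a separable, uniformly convex and uniformly smooth space $X$, of martingale type $p$ and with $\omega_X=O(\omega)$, that has the following property. For every $\sigma>0$ and every interval $[\underline\lambda,\overline\lambda]\subset(0,\infty)$, there are a Lipschitz m-accretive operator $M:X\to X$ with exactly one zero and a closed subspace $V\subset X$ such that:

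(1) $\inf_{x\in V}\|Mx\|>0$ and $\inf_{x\in V}\|x-J_1x\|>0$;

(2) for all $x\in V$ and $\lambda\in[\underline\lambda,\overline\lambda]$, there is $e\in V$ such that $y=J_\lambda(x+e)\in V$ and $\|e\|\le\sigma\|x-y\|$.

With these errors, every span method with parameters in this interval and with $u,x^0\in V$ stays in $V$. Its residuals are bounded away from zero, and none of its weak cluster points is a zero of $M$.

*Proof.* Choose $q$ so large that $r\le p$ and $1/p-1/q>a$, and let $X$ be given by (16). Lemma 4.2 supplies the stated properties of $X$. By (17),

$$\limsup_{n\to\infty}n^{1/p-1/q}\omega_n=\infty.\tag{18}$$

After rescaling $M$, we may assume $\overline\lambda=1$.

*The operator.* Fix $n\ge1$ and $\delta\in(0,1]$, to be chosen below. Identify $H^n$ with the sequences that vanish for $s>n$. Define $\Psi(h)\in H^n$ by $\Psi(h)_s=\psi(\mu_sh_s)$ for $s\le n$, and put $G=\Lambda+\Psi$. By (12),

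$$\|\Psi(w)\|_q\le2n^{1/q},\qquad\|G(w)\|_p\ge n^{1/p}.\tag{19}$$

Let $\{(w^i,\zeta^i)\}_{i\ge1}$ be dense in $H^n\times H$. Choose an orthonormal sequence $\{\phi^i\}$ with $\phi^i\perp\zeta^1,\dots,\zeta^i$. Put

$$\ell=\frac{4n^{1/q}}{\delta\omega_n},\qquad z^i=\zeta^i+2\ell\phi^i,\qquad B(z)=\sum_i\Big(1-\frac{|z-z^i|}\ell\Big)_+\Psi(w^i).$$

For $j<i$, the inner product of $z^i-z^j$ with $\phi^i$ equals $2\ell$, so $|z^i-z^j|\ge2\ell$. At each point, therefore, at most one term of $B$ is nonzero. Hence

$$B(z^i)=\Psi(w^i),\qquad\|B(z)-B(z')\|_q\le\delta\omega_n|z-z'|.\tag{20}$$

Define

$$M(w,h,z)=\big(\Lambda w+\Psi(h),\ \Lambda h+B(z),\ z\big),\qquad V=\{(w,w,z):w\in H^n,\ z\in H\}.$$

Since $\sum_sL\mu_s\le1$, the operator $M$ is $C$-Lipschitz. Solving successively for $z$, $h$ and $w$ shows that $I+\lambda M$ is onto for every $\lambda>0$. In the same way, $M$ has exactly one zero $x^*$, given by

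$$z^*=0,\qquad h^*=-\Lambda^{-1}B(0)\in H^n,\qquad w^*=-\Lambda^{-1}\Psi(h^*)\in H^n.\tag{21}$$

*Accretivity.* Take two distinct points, and denote their difference by $(\xi,z)$, with $\xi=(w,h)$. The difference of their images under $M$ has the form

$$(\Lambda w+Kh,\ \Lambda h+b,\ z).$$

Here each $K_s$ can be taken of rank at most one with $\|K_s\|\le L\mu_s$, because $\psi$ is $L$-Lipschitz. By (20), $b\in H^n$ and $\beta=N(0,b)\le C\delta\omega_n|z|$.

Let $f$ norm $\xi$ and let $\varphi$ norm $z$, taking the zero functional for a zero vector. Put $\nu_k=\|(\xi,z)\|_k$. By Hölder's inequality, the norming functional of $(\xi,z)$ is $(\xi',z')\mapsto A_1f(\xi')+A_2\varphi(z')$, where

$$A_1=\sum_kc_k2^{-k}\Big(\frac{2^{-k}N(\xi)}{\nu_k}\Big)^{r-1}\le2,\qquad A_2=\sum_kc_k\Big(\frac{|z|}{\nu_k}\Big)^{r-1}.$$

We must show that

$$A_1f(\Lambda w+Kh,\Lambda h+b)+A_2|z|\ge0.\tag{22}$$

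This is clear if $\xi=0$. If $z=0$, then $b=0$ and (14) applies.

Otherwise, let $m\ge0$ be the least integer with $2^{-m}N(\xi)\le|z|$. For $k\ge m$ we have $\nu_k\le2|z|$, and hence $A_2\ge\omega_m/2$. We estimate the right side of (14) in two cases.

*Case 1:* $m\le2n$. By (15), $\omega_n\le C\omega_{2n}\le C\omega_m$. Thus $\beta\le C\delta\omega_m|z|$.

*Case 2:* $m>2n$. Now $|z|<2^{1-m}N(\xi)$, so (15) gives

$$\beta\Big(\frac{2\beta}{\mu_nN(\xi)}\Big)^{r-1}\le C\delta|z|\,2^{(n-m)(r-1)}\le C\delta|z|\,2^{-m(r-1)/2}\le C\delta\omega_m|z|.$$

In both cases the left side of (22) is at least $(\frac12-C\delta)\omega_m|z|$. Fix $\delta$ so small that this is nonnegative. The choice is independent of $n$, and $M$ is m-accretive.

*Assertion (1).* For $x=(w,w,z)\in V$, the first component of $Mx$ is $G(w)$. Also $\|Mx\|\le C\|x-J_1x\|$, since $M$ is $C$-Lipschitz and $MJ_1x=x-J_1x$. By (19),

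$$\|Mx\|\ge cn^{1/p},\qquad\|x-J_1x\|\ge cn^{1/p}\qquad(x\in V).\tag{23}$$

*Assertion (2).* Let $x=(\bar w,\bar w,\bar z)\in V$ and $\lambda\in[\underline\lambda,1]$. The map $G$ is $\frac12$-Lipschitz on $H^n$, so the equation $w+\lambda G(w)=\bar w$ has a solution $w\in H^n$. Choose $(w^i,\zeta^i)$ close to $(w,\bar z/(1+\lambda))$, and set $y=(w^i,w^i,z^i)\in V$. By (20),

$$My=(G(w^i),G(w^i),z^i)\in V.$$

Thus $e=y+\lambda My-x$ belongs to $V$, and $y=J_\lambda(x+e)$. The vector $e$ differs from $(0,0,2(1+\lambda)\ell\phi^i)$ by as little as we wish. We can therefore ensure that

$$\|e\|\le C\ell,\qquad\|x-y\|\ge\lambda\|My\|-\|e\|\ge c\underline\lambda n^{1/p}-C\ell.\tag{24}$$

By (18), $\ell/n^{1/p}$ is arbitrarily small for suitable $n$. For such an $n$ we get $\|e\|\le\sigma\|x-y\|$.

The final statement follows from (5) by induction, since $V$ is weakly closed and $x^*\notin V$. $\diamond$

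**Corollary 4.1.** For a logarithmic modulus $\omega$, the following are equivalent.

(a) $\omega(\tau)=O(\log^{-a}(1/\tau))$ as $\tau\to0$, for every $a<1$.

(b) In every Banach space with $\omega_X=O(\omega)$, there is $\sigma>0$ for which Algorithm 3.1 always converges strongly to $R_S(u)$.

(c) In every uniformly convex space with $\omega_X=O(\omega)$, there are $\sigma>0$ and a span method for which $\inf_k\|x^k-J_1x^k\|=0$ always holds.

Here "always" means for all m-accretive $M$ with $S\ne\emptyset$, all starting points, and all errors satisfying (4).

*Proof.* Assume (a). A space with $\omega_X=O(\omega)$ is uniformly smooth, so it has some martingale type $p>1$ by Lemma 2.2. Taking $a\in(1/p,1)$ verifies (11), and Theorem 3.1 gives (b). Including the points $u^n$ among the iterates shows that (b) implies (c). If (a) fails for some $a<1$, then (17) holds for any $p\in(1,2]$ with $a<1/p$. Theorem 4.1, with $u=x^0=0$, then contradicts (c). $\diamond$

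**Theorem 4.2.** Let $1<p<2$ and $q=p/(p-1)$. The uniformly convex space $(Y,N)$ satisfies the hypotheses of Theorem 3.1. Nevertheless, for every $\sigma>0$ and $\overline\lambda>0$, there are a Lipschitz m-accretive operator on $Y$ with a unique zero and a rule for choosing errors satisfying (4), such that every method with $u=x^0=0$, $\lambda_k\in(0,\overline\lambda]$ and

$$x^{k+1}\in\operatorname{span}\{y^0,\dots,y^k\}$$

has $\inf_kN(x^k-J_1x^k)>0$.

*Proof.* Here $r=p$, so (13) gives $\rho_Y(\tau)\le\tau^p/p$. With Lemma 2.2, this proves the first assertion.

Assume again that $\overline\lambda=1$, and put

$$M(w,h)=(\Lambda w+\Psi(h),\Lambda h),\qquad V=\{(w,w):w\in H^n\}.$$

By (14) with $b=0$, the operator $M$ is accretive. As in Theorem 4.1, it is Lipschitz and m-accretive, has a unique zero, and satisfies (23).

For $x=(\bar w,\bar w)\in V$, solve $w+\lambda G(w)=\bar w$ and put $y=(w,w)\in V$. Then $y=J_\lambda(x+e)$ with $e=(0,-\lambda\Psi(w))$, while $x-y=\lambda(G(w),G(w))$. By (19),

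$$N(e)\le Cn^{1/q-1/p}N(x-y).$$

For large $n$ these errors satisfy (4), and all iterates remain in $V$. $\diamond$

**Remark 4.1.** The construction also gives a lower bound for absolute errors. Take $\omega(\tau)=\log^{-a}(e/\tau)$ and $\theta=1/p-1/q-a$. By (24), the errors have norm at most $\varepsilon=C\ell\ge1$. By (21), $\|x^*\|\le C2^n\le D:=C2^n\varepsilon$. Then (23) gives

$$\|x-J_1x\|\ge c\,\varepsilon\log^\theta(D/\varepsilon)\qquad(x\in V),$$

with $D/\varepsilon$ arbitrarily large. The exponent $\theta$ can be chosen arbitrarily close to $1$. So, for span methods, the logarithm in the bound $O(\varepsilon\log(D/\varepsilon))$ obtained from [13] cannot be replaced by any smaller power of it. This remains true if the errors are known and the space is required to be uniformly convex and uniformly smooth.

**Remark 4.2.** Some restriction on the method is necessary in Theorem 4.1. In a separable space, querying a dense sequence eventually finds arbitrarily small residuals. For $\sigma<1$, querying $u$ with $\lambda_k\to\infty$ does so too. The theorem does not cover methods that leave the span, for example through the inverse duality mapping. It also does not exclude an extension of [1] with summable errors.

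## 5. Conclusions

For span methods with proximal parameters in a compact interval, the tolerance of a fixed relative error does not extend to the class of Banach spaces proposed in [1]. It fails even under uniform convexity and uniform smoothness. Among logarithmic moduli, Corollary 4.1 gives the exact smoothness that restores it.

In particular, consider the spaces with $\rho_X(\tau)=O(\tau\log^{-a}(1/\tau))$, where $a>0$. All of them tolerate some fixed relative error if and only if $a\ge1$. Among those of a given martingale type $p$, Theorems 3.1 and 4.1 show that the critical exponent is $1/p$. The endpoint $a=1/p$ of this refined statement remains open.
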